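\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\len}{len}

\title{Beyond Pass and Block:\\ Value-Budgeted Learning with the Fewest Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A screen that doubts a payment can ask for a second factor, place a hold, order a review, or block it. Each response prevents some loss and gives up some value. When the only choices are pass and block, Tavory et al.\ show that one score, fitted with a weighted proper loss, recovers the best rule for every value budget. We extend this theorem to any finite menu of responses and find the exact number of scores required.

Suppose the menu has $K$ actions besides passing, partially ordered by strength, and its longest chain has $H$ steps. We construct a convex loss with $2K-H$ scores whose excess risk equals decision regret integrated over budget prices. It needs no diminishing-returns assumption, it bounds the loss capture forgone at every positive budget, and for pass and block it is the weighted proper loss.

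No convex loss with fewer scores is consistent, even at one prescribed budget and with arbitrary postprocessing. With $J\geq2$ budgets, the exact number is $(J+1)K-1$ for every menu.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A screening system observes covariates $\mathbf X$ for an account and picks one action from a finite \emph{menu} $\mathcal A$. Action $k$ gives up value $A_k$ and prevents loss $B_k$. Action $0$ is \emph{pass}, with $A_0=B_0=0$, and there are $K\geq1$ other actions. Some actions are known to be stronger than others. A long hold costs and prevents at least as much as a short hold, whereas a hold and an identity check may not be comparable. We record this knowledge as a partial order $\preceq$ with least element $0$. The outcome vector $Z=(A_k,B_k)_{k\neq0}$ is integrable and lies in the cone
\[
 \mathcal Z=\{(a_k,b_k)_{k\neq0}:\ a_j\leq a_k\text{ and }b_j\leq b_k\text{ whenever }j\preceq k\},
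 \qquad a_0=b_0=0 .
\]
A greatest action, if there is one, is called \emph{block}. We write $H$ for the number of steps in a longest chain of the menu.

A policy chooses action $k$ with probability $\pi_k(\mathbf X)$. Its loss capture is $C(\pi)=E[\sum_k\pi_kB_k]$ and its spend is $V(\pi)=E[\sum_k\pi_kA_k]$. At a value budget $\beta>0$, the target is
\begin{equation}
 C^*(\beta)=\sup\{C(\pi):V(\pi)\leq\beta\}.
 \label{eq:objective}
\end{equation}

For pass and block alone, the solution ranks accounts by a ratio of conditional means. Tavory, Sheena, Bar, and Zagdansky \cite{tavory} prove a weighted proper-loss consistency theorem for this ranking. For any strictly proper binary loss $\ell$, the conditional mean of $B\ell(1,y)+A\ell(0,y)$ is minimized at
\begin{equation}
 y^*(\mathbf x)=\frac{E[B\mid\mathbf X=\mathbf x]}{E[A+B\mid\mathbf X=\mathbf x]}
 \label{eq:binary}
\end{equation}
wherever the denominator is positive. The log loss gives weighted binary cross-entropy (W-BCE). One score thus does the work of two regressions. The authors list the restriction to two actions as a limitation.

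For larger menus, the optimal rule follows the upper concave hull of each account's mean value--loss pairs \cite{sinha,sverdrup}. A plug-in method estimates all $2K$ means. Predicting the outcome vector up to scale, as Garg and Li \cite{garg} do for binary decisions with several outcomes, saves one coordinate. Zhou et al.\ \cite{zhou23} use one score per step, but their method assumes a totally ordered menu and diminishing returns for every account. We show that the number of scores that can be saved is exactly $H$ (Table~\ref{tab:counts}).

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Menu & All means & Means up to scale & Exact minimum\\
\midrule
Pass and block & $2$ & $1$ & $1$\\
Pass, two incomparable checks, block & $6$ & $5$ & $4$\\
Chain with $K$ steps & $2K$ & $2K-1$ & $K$\\
Pass and $K$ incomparable actions & $2K$ & $2K-1$ & $2K-1$\\
Any menu & $2K$ & $2K-1$ & $2K-H$\\
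\bottomrule
\end{tabular}
\caption{Number of scores in a consistent convex loss with one budget.}
\label{tab:counts}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}[nosep,leftmargin=*]
\item \textbf{Consistency for every menu.} For a menu with block, each strictly proper loss yields a convex loss with $2K-H$ scores. Its excess risk is exactly the integrated regret of an explicit decision rule (Theorem~\ref{thm:consistency}). Equation~\eqref{eq:binary} is the zero-regret case with $K=1$. A variant with the same number of scores needs neither a block action nor an order on prevented loss (Proposition~\ref{prop:value-only}).
\item \textbf{Capture at every budget.} Small excess risk gives nearly optimal capture at every positive budget, using a mixture of two thresholds. For cross-entropy we obtain a square-root bound whose constant is independent of the menu and cannot be improved (Theorem~\ref{thm:capture}).
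\item \textbf{The exact number of scores.} Every convex loss with fewer than $2K-H$ scores fails on some population with three account types, however its scores are postprocessed. With $J\geq2$ budgets, the minimum is $(J+1)K-1$ (Theorem~\ref{thm:dimension}).
\end{enumerate}

\paragraph{Paper outline.}
Section~\ref{sec:form} defines the loss. Section~\ref{sec:account} proves consistency for one account, and Section~\ref{sec:capture} passes to population capture. Section~\ref{sec:dimension} determines the minimum number of scores. Section~\ref{sec:related} covers related work and limitations. The appendices treat general menus and several budgets.

\section{Menu-Model Form}
\label{sec:form}

In Sections~\ref{sec:form}--\ref{sec:capture} the menu contains block. Appendix~\ref{app:value-only} removes this assumption. Fix a longest chain $0=c_0\prec c_1\prec\dots\prec c_H$, so that $c_H$ is block. The remaining $K-H$ actions form the set $D$ of \emph{side actions}. For $z\in\mathcal Z$, put
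\[
 w_k=a_k+b_k,\qquad \Delta w_i=w_{c_i}-w_{c_{i-1}}\geq0,\qquad \Delta b_i=b_{c_i}-b_{c_{i-1}} .
\]
At a \emph{price} $t\in[0,1]$, the gain of action $k$ and the best gain are
\[
 u_k(t;z)=(1-t)b_k-ta_k=b_k-tw_k,\qquad u^*(t;z)=\max_ku_k(t;z).
\]
Price $t$ corresponds to the multiplier $t/(1-t)$ on the budget in Eq.~\eqref{eq:objective}.

\paragraph{Proper losses in canonical form.}
We use the standard conjugate representation \cite{savage,reid}. Let $\ell$ be strictly proper, bounded below, and finite on $(0,1)$. The function $\phi(y)=-y\ell(1,y)-(1-y)\ell(0,y)$ is strictly convex and bounded on $(0,1)$, so it extends continuously to $[0,1]$. Adding constants to $\ell(0,\cdot)$ and $\ell(1,\cdot)$, we may assume $\phi(0)=\phi(1)=0$. Define
\[
 \Gamma(s)=\max_{0\leq y\leq1}\{ys-\phi(y)\},
\]
and let $\tau(s)$ be the unique maximizer. Then $\tau=\Gamma'$ is continuous and nondecreasing, with limits $0$ and $1$. Since $0\leq\Gamma(s)-\max(s,0)\leq-\phi(\tau(s))\to0$ as $|s|\to\infty$,
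\begin{equation}
 \Gamma(s)=\int_{-\infty}^s\tau(r)\,dr,\qquad \int_0^\infty(1-\tau(r))\,dr<\infty .
 \label{eq:tails}
\end{equation}
For $y\in(0,1)$ and $s=\ell(0,y)-\ell(1,y)$, properness gives $\tau(s)=y$ and $\Gamma(s)=\ell(0,y)$. Hence
\begin{equation}
 (a+b)\Gamma(s)-bs=b\,\ell(1,y)+a\,\ell(0,y).
 \label{eq:canonical}
\end{equation}
For cross-entropy, $\Gamma(s)=\log(1+e^s)$ and $\tau$ is the sigmoid.

\paragraph{The menu loss.}
The model emits one score $s_i$ for each chain step and two scores $(m_v,M_v)$ for each side action. The score vector $\theta$ ranges over the convex set $\Theta\subseteq\R^{2K-H}$ on which
\[
 s_1\geq\dots\geq s_H,\qquad\text{and for each }v\in D,\quad 0<M_v<m_v\ \text{ or }\ m_v=M_v=0 .
\]
For $S\subseteq D$, write $m(S)=\sum_{v\in S}m_v$ and $M(S)=\sum_{v\in S}M_v$. Define
\begin{align}
 G_\theta(s)&=\max_{S\subseteq D}\{\Gamma(s+m(S))-M(S)\},
 \label{eq:G}\\
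 L(\theta;z)&=\sum_{i=1}^H\bigl[\Delta w_i\,G_\theta(s_i)-\Delta b_i\,s_i\bigr]
 +\sum_{v\in D}\bigl[w_vM_v-b_vm_v\bigr].
 \label{eq:loss}
\end{align}
Each $G_\theta(s_i)$ is a maximum of convex functions of $\theta$, and $\Delta w_i\geq0$. Thus $L(\cdot;z)$ is convex for every $z\in\mathcal Z$. When $K=1$, it is the loss in Eq.~\eqref{eq:canonical}.

\paragraph{Training.}
The loss is linear in $z$. Its conditional risk at $\mathbf x$ is therefore $L(\theta;z(\mathbf x))$, where $z(\mathbf x)=E[Z\mid\mathbf X=\mathbf x]\in\mathcal Z$. Evaluating it does not require a search over all subsets. Exchanging the two maxima in Eq.~\eqref{eq:G} gives
\[
 G_\theta(s)=\max_{0\leq y\leq1}\Bigl\{ys-\phi(y)+\sum_{v\in D}\max(ym_v-M_v,0)\Bigr\}.
\]
It is thus enough to sort the side actions with $m_v>0$ by $M_v/m_v$ and check the prefixes.

\section{Account-Level Consistency}
\label{sec:account}

Fitting a separate W-BCE score to each step can fail even on a chain. Take the menu pass $\prec$ hold $\prec$ block. Two accounts both have mean pair $(a,b)=(1,1)$ for hold, and their pairs for block are $(2,4)$ and $(5,13)$. Both receive step scores $1/2$ and $3/4$. Yet the first should be blocked at prices below $2/3$, and the second at prices below $13/18$. The menu loss keeps the information that the separate scores discard.

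\paragraph{Schedules.}
At serving time the system sets one threshold $r\in\R$, which stands for the price $\tau(r)$. A \emph{schedule} is a step function $\kappa:\R\to\mathcal A$ with finitely many steps that blocks for all sufficiently negative $r$ and passes for all sufficiently large $r$. Lemma~\ref{lem:decode} below builds a right-continuous schedule $\kappa_\theta$ from the scores alone.

\begin{theorem}[Weighted proper-loss consistency for menus]
\label{thm:consistency}
For every $z\in\mathcal Z$ and $\theta\in\Theta$, the infimum below is finite and
\begin{equation}
 L(\theta;z)-\inf_{\Theta}L(\cdot;z)
 =\int_{\R}\bigl[u^*(\tau(r);z)-u_{\kappa_\theta(r)}(\tau(r);z)\bigr]\,dr .
 \label{eq:identity}
\end{equation}
In particular, $\theta$ is a minimizer if and only if $\kappa_\theta(r)$ is an optimal action at price $\tau(r)$ for every $r$. A minimizer exists if $a_k>0$ for all $k\neq0$ and $b_k<b_{c_H}$ for all $k\neq c_H$.
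\end{theorem}

When $K=1$, the schedule blocks exactly on $r<s_1$. If $a+b>0$, it is optimal at every $r$ precisely when $\tau(s_1)=b/(a+b)$. This is Eq.~\eqref{eq:binary}, with endpoint values reached as limits when necessary.

The proof identifies the loss with the cost of a schedule,
\[
 \Lambda(\kappa;z)=\int_\R\bigl[b_{c_H}\mathbf1(r<0)-u_{\kappa(r)}(\tau(r);z)\bigr]\,dr ,
\]
which is finite by Eq.~\eqref{eq:tails}. Call $T\subset\R$ a \emph{left set} if it is the union of a half-line $(-\infty,r_0)$ and finitely many bounded intervals. Its signed length is $\len(T)=\int[\mathbf1_T(r)-\mathbf1(r<0)]\,dr$. A schedule has left sets $T_i=\kappa^{-1}\{c_i,\dots,c_H\}$ for $1\leq i\leq H$, and bounded sets $I_v=\kappa^{-1}\{v\}$ of length $|I_v|$ for $v\in D$. Telescoping along the chain gives
\begin{equation}
 \Lambda(\kappa;z)=\sum_{i=1}^H\Bigl[\Delta w_i\int_{T_i}\tau-\Delta b_i\len(T_i)\Bigr]
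 +\sum_{v\in D}\Bigl[w_v\int_{I_v}\tau-b_v|I_v|\Bigr].
 \label{eq:cost}
\end{equation}
This expression involves $2K$ moments of the schedule. The next two lemmas show that the $H$ moments $\int_{T_i}\tau$ can be minimized simultaneously once the others are fixed. They therefore need no scores of their own.

\begin{lemma}[From scores to a schedule]
\label{lem:decode}
Each $\theta\in\Theta$ determines a right-continuous schedule $\kappa_\theta$ with $\Lambda(\kappa_\theta;z)=L(\theta;z)$ for all $z$. The map $(\theta,r)\mapsto\kappa_\theta(r)$ is Borel.
\end{lemma}

\begin{proof}
We take the side actions in a fixed order. For each one, we cut an interval out of the unassigned thresholds and close the gap. At every stage the unassigned set is the image of an increasing map $e:\R\to\R$. This map is a right-continuous piecewise translation with finitely many pieces, and it is the identity far to the left. Put
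\[
 F(s)=\int_{-\infty}^s\tau(e(r))\,dr .
\]
Initially $e$ is the identity and $F=\Gamma$. The function $F$ is always convex, with limiting slopes $0$ and $1$.

Consider the next side action $v$. If $m_v=0$, assign nothing to it. Otherwise $\chi(r)=F(r+m_v)-F(r)$ is continuous and nondecreasing, with limits $0$ and $m_v$. Since $0<M_v<m_v$, there is a smallest $r_v$ with $\chi(r_v)=M_v$. Assign $I_v=e([r_v,r_v+m_v))$ to $v$. Then $|I_v|=m_v$ and $\int_{I_v}\tau=M_v$.

Now replace $e(r)$ by $e(r+m_v)$ for $r\geq r_v$. The new integral equals $F(s)$ for $s\leq r_v$ and $F(s+m_v)-M_v$ for $s\geq r_v$. Because $\chi$ is nondecreasing and $\chi(r_v)=M_v$,
\[
 F_{\rm new}(s)=\max\{F(s),\,F(s+m_v)-M_v\}.
\]
This also holds when $m_v=M_v=0$. By induction, $F=G_\theta$ after the last side action.

Finally, put $s_0=+\infty$ and $s_{H+1}=-\infty$, and assign $\{e(r):s_{i+1}\leq r<s_i\}$ to $c_i$. Then $T_i=e((-\infty,s_i))$, so $\len(T_i)=s_i$ and $\int_{T_i}\tau=G_\theta(s_i)$. Equation~\eqref{eq:cost} becomes Eq.~\eqref{eq:loss}.

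Every assigned interval contains its finite left endpoint and omits its right endpoint, which gives right continuity. Where $m_v>0$, the condition $r_v\leq r$ is equivalent to $\chi(r)\geq M_v$, and $\chi(r)$ is continuous in $\theta$. Each $r_v$ is therefore Borel in $\theta$, and $\kappa_\theta(r)$ is jointly Borel.
\end{proof}

\begin{lemma}[From a schedule to scores]
\label{lem:encode}
If a schedule $\kappa$ uses side actions only where $0<\tau<1$, then some $\theta\in\Theta$ satisfies $L(\theta;z)\leq\Lambda(\kappa;z)$ for all $z\in\mathcal Z$.
\end{lemma}

\begin{proof}
Set $s_i=\len(T_i)$, $m_v=|I_v|$, and $M_v=\int_{I_v}\tau$. The sets $T_i$ are nested and $0<\tau<1$ on each $I_v$, so $\theta\in\Theta$. For a left set $T$ of signed length $s$, monotonicity of $\tau$ gives
\begin{equation}
 \int_T\tau-\Gamma(s)=\int\bigl[\mathbf1_T(r)-\mathbf1(r<s)\bigr]\bigl[\tau(r)-\tau(s)\bigr]\,dr\geq0 .
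 \label{eq:rearrange}
\end{equation}
Apply this to $T_i\cup\bigcup_{v\in S}I_v$. We obtain $\int_{T_i}\tau+M(S)\geq\Gamma(s_i+m(S))$ for every $S\subseteq D$, and hence $\int_{T_i}\tau\geq G_\theta(s_i)$. Now compare Eqs.~\eqref{eq:loss} and~\eqref{eq:cost}, using $\Delta w_i\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Let $\Lambda^*=\int[b_{c_H}\mathbf1(r<0)-u^*(\tau(r);z)]\,dr$. We have
\[
 0\leq b_{c_H}-u^*(t;z)\leq tw_{c_H},\qquad 0\leq u^*(t;z)\leq(1-t)b_{c_H},
\]
so $\Lambda^*$ is finite by Eq.~\eqref{eq:tails}. By Lemma~\ref{lem:decode}, the right side of Eq.~\eqref{eq:identity} equals $L(\theta;z)-\Lambda^*$, and it is nonnegative. It remains to prove $\inf L\leq\Lambda^*$.

For $R>0$, let $\kappa^R$ block on $r<-R$, pass on $r\geq R$, and use an optimal action in between. Finitely many steps suffice, because $u^*$ is a maximum of finitely many affine functions and $\tau$ is monotone. Within $[-R,R)$ we choose block where $\tau=0$ and pass where $\tau=1$; both choices are optimal. Lemma~\ref{lem:encode} gives
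\[
 \inf L-\Lambda^*\leq\Lambda(\kappa^R;z)-\Lambda^*
 \leq w_{c_H}\Gamma(-R)+b_{c_H}\int_R^\infty(1-\tau),
\]
which tends to zero. This proves Eq.~\eqref{eq:identity}. Its integrand is nonnegative and right-continuous, so the integral vanishes exactly when the integrand vanishes everywhere.

Under the strict inequalities in the theorem, block is optimal near price $0$ and pass is optimal near price $1$. Then $\Lambda(\kappa^R;z)=\Lambda^*$ for large $R$, and Lemma~\ref{lem:encode} supplies a minimizer.
\end{proof}

\section{Population-Level Capture}
\label{sec:capture}

A fitted model is rarely an exact minimizer, and the price that matches a budget depends on the population. We now bound capture without knowing that price. For a measurable score function $f$ with values in $\Theta$, define the excess risk
\[
 \mathcal E(f)=E\Bigl[L(f(\mathbf X);z(\mathbf X))-\inf_\Theta L(\cdot;z(\mathbf X))\Bigr].
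\]
The threshold policy $\pi^r$ takes action $\kappa_{f(\mathbf x)}(r)$. We let $\pi^{-\infty}$ always block and $\pi^{+\infty}$ always pass. Let $C_f(\beta)$ be the supremum of capture over mixtures of two threshold policies that spend at most $\beta$. Write $\bar w=E[A_{c_H}+B_{c_H}]$, and let $\omega$ be the modulus of continuity of $\tau$. Since $\tau$ is continuous, monotone, and bounded, $\omega(\rho)\to0$ as $\rho\to0$.

\begin{theorem}[Capture at every budget]
\label{thm:capture}
For every $f$ and $\beta>0$,
\[
 C^*(\beta)-C_f(\beta)\leq\Bigl(1+\frac{C^*(\beta)}\beta\Bigr)
 \inf_{\rho>0}\Bigl\{\bar w\,\omega(\rho)+\frac{\mathcal E(f)}\rho\Bigr\}.
\]
If $\tau$ is $\lambda$-Lipschitz, the infimum can be replaced by $\sqrt{\lambda\bar w\,\mathcal E(f)/2}$. For cross-entropy,
\begin{equation}
 C^*(\beta)-C_f(\beta)\leq\Bigl(1+\frac{C^*(\beta)}\beta\Bigr)\sqrt{\frac{\bar w\,\mathcal E(f)}8},
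 \label{eq:capture}
\end{equation}
and $8$ cannot be replaced by a larger constant.
\end{theorem}

Thus $\mathcal E(f_n)\to0$ implies $C_{f_n}(\beta)\to C^*(\beta)$ for every choice of $\ell$ and every $\beta>0$. Only first moments of the outcomes are used.

\begin{proof}
For $t\in[0,1]$, put
\[
 U^*(t)=E[u^*(t;z(\mathbf X))],\qquad
 U(t)=\sup_{-\infty\leq r\leq\infty}\{(1-t)C(\pi^r)-tV(\pi^r)\}.
\]
Both functions are convex with slopes in $[-\bar w,0]$. The gap $g=U^*-U$ is nonnegative and $\bar w$-Lipschitz. The two constant policies give $g(0)=g(1)=0$. Theorem~\ref{thm:consistency} and Tonelli's theorem give
\begin{equation}
 \int_\R g(\tau(r))\,dr\leq\mathcal E(f).
 \label{eq:gap}
\end{equation}

We first bound $\gamma=\max g$. Suppose $\gamma>0$, and let it be attained at $t_0=\tau(r_0)\in(0,1)$. Restricting Eq.~\eqref{eq:gap} to $[r_0,r_0+\rho]$ gives $\gamma\leq\bar w\omega(\rho)+\mathcal E(f)/\rho$. If $\tau$ is $\lambda$-Lipschitz, a change of variables gives $\int_0^1g\leq\lambda\mathcal E(f)$. Let $-\sigma$ be a subgradient of $U^*$ at $t_0$. The slope bounds on $U$ imply
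\[
 g(t)\geq\gamma-\sigma(t-t_0)\quad(t\geq t_0),\qquad
 g(t)\geq\gamma-(\bar w-\sigma)(t_0-t)\quad(t\leq t_0).
\]
Since $g$ vanishes at both endpoints, $0<\sigma<\bar w$ and the triangle under these lines has its base in $[0,1]$. Therefore
\[
 \lambda\mathcal E(f)\geq\frac{\gamma^2}2\Bigl(\frac1\sigma+\frac1{\bar w-\sigma}\Bigr)\geq\frac{2\gamma^2}{\bar w}.
\]

We next convert $\gamma$ into capture. Let $\pi$ be any policy with $V(\pi)\leq\beta$. Let $Q$ be the closed convex hull of the points $(V(\pi^r),C(\pi^r))$, a compact set. Then $Q$ has a point with spend at most $\beta+\gamma$ and capture at least $C(\pi)-\gamma$. Otherwise, strict separation of $Q$ from this quadrant gives $t\in[0,1]$ with
\[
 U(t)<(1-t)(C(\pi)-\gamma)-t(\beta+\gamma)\leq U^*(t)-\gamma,
\]
contrary to the definition of $\gamma$. As $(0,0)\in Q$, we can scale this point by $\beta/(\beta+\gamma)$. The result is within budget and has capture at least
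\[
 \frac{\beta\,(C(\pi)-\gamma)}{\beta+\gamma}\geq C(\pi)-\gamma\Bigl(1+\frac{C(\pi)}\beta\Bigr).
\]
An arbitrarily small further scaling makes the budget strict, so feasible finite mixtures approach this capture. Optimizing the weights of a finite mixture is a linear program with two constraints besides nonnegativity, and it has a solution with at most two positive weights. Letting $C(\pi)\to C^*(\beta)$ proves the bounds. The sigmoid has $\lambda=1/4$.

For sharpness, take $K=1$ and two equally likely account types with $(a,b)=(\frac12\mp\delta,\frac12\pm\delta)$. Let $f\equiv0$ and $\beta=\frac14-\frac\delta2$. Then $\bar w=1$, $C^*(\beta)=\frac14+\frac\delta2$, $C_f(\beta)=\beta$, and $\mathcal E(f)=2\delta^2+O(\delta^4)$. The two sides of Eq.~\eqref{eq:capture} are $\delta$ and $\delta+O(\delta^2)$.
\end{proof}

\section{Score Dimension}
\label{sec:dimension}

We now show that the menu loss has no score to spare. This section allows any menu and $J\geq1$ budgets. Each $A_k$ lies in $\R^J$, the order holds in every coordinate, and $\beta\in(0,\infty)^J$. Thus $\mathcal Z\subset\R^{(J+1)K}$.

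\paragraph{Sufficient losses.}
A \emph{convex $d$-score loss} is any function $L:\Theta\times\mathcal Z\to\R$, with $\Theta\subseteq\R^d$ nonempty and convex, such that each $L(\cdot;z)$ is convex and bounded below. Its dependence on $z$ is unrestricted, so it may use any labels, weights, or preprocessing. The excess risk of $f$ is $E[L(f(\mathbf X);Z)]$ minus its infimum over score functions.

Call $L$ \emph{sufficient at $\beta$} if the following holds for every finitely supported law of $(\mathbf X,Z)$. Whenever the excess risk of $f_n$ tends to zero, there are budget-feasible policies $\psi_n(f_n(\mathbf x))$ whose capture tends to $C^*(\beta)$. The maps $\psi_n$ are arbitrary and may depend on the population. Consistency under any particular decision rule implies sufficiency.

\begin{theorem}[Exact number of scores]
\label{thm:dimension}
For every menu and every $\beta\in(0,\infty)^J$, the least $d$ for which a convex $d$-score loss is sufficient at $\beta$ is
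\[
 d^*=\begin{cases}2K-H,&J=1,\\ (J+1)K-1,&J\geq2.\end{cases}
\]
In each case, one loss with $d^*$ scores is sufficient at all budgets.
\end{theorem}

With one budget, each step of the longest chain saves a score. With several budgets, only the overall scale of the outcomes can be dropped.

\paragraph{Ties.}
For a multiplier $\mu\in(0,\infty)^J$, write $p_k(\mu;z)=b_k-\mu\cdot a_k$ and $p^*=\max_kp_k$. The \emph{tie space} $\mathcal T(z^0)$ consists of all $\xi\in\R^{(J+1)K}$ such that
\[
 p_j(\mu;\xi)=p_k(\mu;\xi)\quad\text{whenever}\quad p_j(\mu;z^0)=p_k(\mu;z^0)=p^*(\mu;z^0).
\]
It is a linear subspace. We use the Borsuk--Ulam theorem \cite{matousek}: a continuous map from a sphere of dimension at least $d$ to $\R^d$ takes equal values at some pair of antipodal points.

\begin{lemma}[Ties require scores]
\label{lem:ties}
Let $z^0$ be interior to $\mathcal Z$. If $d<\operatorname{codim}\mathcal T(z^0)$, no convex $d$-score loss is sufficient at $\beta$.
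\end{lemma}

\begin{proof}
Choose a full-dimensional simplex in $\mathcal Z$ with vertices $\zeta_i$ and with $z^0$ in its interior. For $z$ in the simplex, let $P_z$ be the law on the vertices with mean $z$. Its weights are affine in $z$. After adding constants, assume $L(\cdot;\zeta_i)\geq0$. Put $R_z(\theta)=E_{P_z}[L(\theta;Z)]$ and $R_z^*=\inf_\Theta R_z$. The function $z\mapsto R_z^*$ is finite and concave, so it is continuous in the interior of the simplex.

Let $\Sigma$ be a sphere about the origin in $\mathcal T(z^0)^\perp$, small enough that $z^0+\Sigma$ lies in that interior. Its dimension is at least $d$. For each $n$, the open sets
\[
 \{\xi\in\Sigma:R_{z^0+\xi}(\theta)<R^*_{z^0+\xi}+1/n\},\qquad\theta\in\Theta,
\]
cover $\Sigma$. Take a finite subcover and average the corresponding points $\theta$ with a subordinate partition of unity. This gives a continuous map $\Sigma\to\Theta$. By convexity, its value at $\xi$ is within $1/n$ of optimal for $R_{z^0+\xi}$. Borsuk--Ulam gives $\xi_n\in\Sigma$ and a single $\theta_n$ that is within $1/n$ of optimal at both $z^0+\xi_n$ and $z^0-\xi_n$.

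Pass to a subsequence with $\xi_n\to\xi\in\Sigma$. On $z^0+\Sigma$, the vertex weights are bounded away from zero and $R^*$ is bounded. The numbers $L(\theta_n;\zeta_i)$ are therefore bounded. It follows that $R_{z^0\pm\xi}(\theta_n)\to R^*_{z^0\pm\xi}$ for both signs.

Since $\xi\notin\mathcal T(z^0)$, there are $\mu$ and two actions $j,k$, both optimal at $(\mu,z^0)$, with $\delta=p_j(\mu;\xi)-p_k(\mu;\xi)>0$. Using $j$ at $z^0+\xi$ and $k$ at $z^0-\xi$ shows that
\begin{equation}
 p^*(\mu;z^0+\xi)+p^*(\mu;z^0-\xi)\geq2p^*(\mu;z^0)+\delta .
 \label{eq:split}
\end{equation}
By linearity, any one randomized action earns a total of at most $2p^*(\mu;z^0)$ at these two points.

We now build the population. Pick a $\mu$-optimal action at each of $z^0\pm\xi$, and let $\alpha\in\R^J$ be the sum of their mean value vectors. Choose $\eta\in(0,\frac12)$ with $\eta\alpha\leq\beta$. Two account types have probability $\eta$ each and outcome laws $P_{z^0\pm\xi}$. The third has probability $1-2\eta$ and the deterministic outcome
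\[
 A_l=\frac{\beta-\eta\alpha}{1-2\eta},\qquad B_l=\mu\cdot A_l\qquad(l\neq0).
\]
This outcome lies in $\mathcal Z$, and all of its gains at $\mu$ are zero. Let $\pi^*$ use the chosen actions on the first two types and any action other than pass on the third. It spends exactly $\beta$. By Eq.~\eqref{eq:split}, a feasible policy $\pi$ that treats the first two types alike satisfies
\[
 C(\pi)\leq C(\pi)-\mu\cdot V(\pi)+\mu\cdot\beta
 \leq2\eta\,p^*(\mu;z^0)+\mu\cdot\beta\leq C(\pi^*)-\eta\delta .
\]
Let $f_n$ equal $\theta_n$ on the first two types and follow a minimizing sequence on the third. Its excess risk tends to zero, while every feasible policy based on $f_n$ has capture at most $C^*(\beta)-\eta\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}]
Appendix~\ref{app:several} proves the case $J\geq2$. Let $J=1$. Theorem~\ref{thm:capture} gives the upper bound when the menu contains block, and Proposition~\ref{prop:value-only} gives it for every menu.

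For the lower bound, let the \emph{level} $h(k)$ be the number of steps in a longest chain from $0$ to $k$. The levels are $0,\dots,H$, only pass has level $0$, and $j\prec k$ implies $h(j)<h(k)$. Define $z^0$ by
\[
 a_k=h(k)^2,\qquad b_k=h(k).
\]
All order inequalities between distinct actions are strict, so $z^0$ is interior to $\mathcal Z$.

Level $i$ has gain $i-\mu i^2$, which exceeds the gain of level $i-1$ by $1-\mu(2i-1)$. For $i\geq1$, all actions of level $i$ are therefore optimal throughout $1/(2i+1)\leq\mu\leq1/(2i-1)$. Let $\xi\in\mathcal T(z^0)$. For these actions the affine functions $p_k(\cdot;\xi)$ agree on an interval, so they share one coordinate pair $(\xi_i^a,\xi_i^b)$. Levels $i-1$ and $i$ are both optimal at $\mu=1/(2i-1)$. Hence
\[
 \xi_i^b-\xi_{i-1}^b=\frac{\xi_i^a-\xi_{i-1}^a}{2i-1},\qquad \xi_0^a=\xi_0^b=0 .
\]
Thus $\xi_1^a,\dots,\xi_H^a$ determine $\xi$. The tie space has codimension at least $2K-H$, and Lemma~\ref{lem:ties} applies.
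\end{proof}

\paragraph{Continuous scores.}
The lower bound also covers any method, convex or not, whose population score is a continuous function of the conditional outcome law. If it has fewer than $d^*$ scores, Borsuk--Ulam applies directly to its score at $P_{z^0+\xi}$. The same three-type construction then gives a positive loss of capture.

\section{Related Work, Limitations, and Conclusion}
\label{sec:related}

\paragraph{Related work.}
Our starting point is the consistency theorem of Tavory et al.\ \cite{tavory}. It belongs to the theory of proper losses and of eliciting ratios of expectations \cite{savage,reid,gneiting,frongillo}. For $K=1$, Eq.~\eqref{eq:identity} is a weighted form of Schervish's integral representation \cite{schervish}. Square-root regret bounds for binary problems appear in Agarwal \cite{agarwal} for ranking, and Garg and Li \cite{garg} bound allocation regret by the excess risk of a normalized squared loss. Garg and Li also compare attainable sets through support functions, as we do in Section~\ref{sec:capture}. Our upper bound for $J\geq2$ uses the known normalization idea \cite{frongillo,garg}. The new part of that case is the matching lower bound.

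The hull description of optimal policies is due to the multiple-choice knapsack literature \cite{sinha}. Sverdrup et al.\ \cite{sverdrup} develop it for treatment rules with known costs. The closest direct learning method is that of Zhou et al.\ \cite{zhou23}, who fit stepwise ratios under diminishing returns. Later work trains predictions against allocation quality over many budgets \cite{zhou24}. On a chain, Eq.~\eqref{eq:loss} is a sum of stepwise weighted proper losses under an order constraint, and minimizing it is a generalized isotonic regression \cite{barlow}. The interval removal in Lemma~\ref{lem:decode} adapts the shadow of an atom of Beiglb\"ock and Juillet \cite{bj}. Equation~\eqref{eq:G} is a conjugate analogue of the convex-hull formula for shadows \cite{bhn}. To our knowledge, their use to build a convex loss and the count $2K-H$ are new.

Bounding surrogate dimension through ties follows Ramaswamy and Agarwal \cite{ramaswamy} and Finocchiaro, Frongillo, and Waggoner \cite{finocchiaro}. Chornomaz, Moran, and Waknine \cite{chornomaz} use Borsuk--Ulam to bound the dimension of reductions to convex optimization. Lemma~\ref{lem:ties} combines these ideas for a population budget. The levels in the proof of Theorem~\ref{thm:dimension} form Mirsky's antichain partition \cite{mirsky}.

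\paragraph{Observed outcomes.}
The loss takes the outcomes of all actions as input. This is natural when they can be computed from a passed account, as with caps on an amount. With randomized logs, any conditionally unbiased estimate of $Z$ leaves the conditional risk unchanged, because the loss is linear. Individual sample terms may then be nonconvex.

\paragraph{Scope of the guarantees.}
The capture bounds take excess risk as given and choose thresholds on the population. They do not bound the approximation error of a model family or the sampling error of threshold selection. The lower bound ranges over the full cone $\mathcal Z$. Further knowledge, such as known costs, can reduce the number of scores. We report no experiments and do not study the objection criteria of \cite{tavory}.

\paragraph{Conclusion.}
A single score suffices for pass and block because that menu is a chain with one step. In general, a convex loss needs one score for each step of a longest chain and two for each other action, and this many are enough.

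\section*{Ethical Considerations}
The guarantees concern aggregate value and loss. Holds and checks burden the people who receive them, and a capture-optimal rule may distribute that burden unevenly. A deployment would need a separate assessment of those effects.

\appendix

\section{General Menus with Only Value Ordered}
\label{app:value-only}

Here $J=1$ and the menu need not have a greatest action. We assume only that $a_j\leq a_k$ for $j\preceq k$. The prevented losses $b_k$ may be arbitrary real numbers, so an intervention can do harm. Fix a longest chain and its side actions $D$ as before.

Thresholds now lie in $[0,1)$, and threshold $r$ stands for the multiplier $\tau(r)=-\log(1-r)$. Put $\Gamma(s)=\int_0^s\tau$. This function is continuous and convex on $[0,1]$, with $\Gamma(1)=1$. Let $\Theta'\subset\R^{2K-H}$ be the compact convex set defined by $m_v\geq0$, by $1-m(D)\geq s_1\geq\dots\geq s_H\geq0$, and by
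\begin{equation}
 \Gamma(m(S))\leq M(S)\leq1-\Gamma(1-m(S))\qquad(S\subseteq D).
 \label{eq:domain}
\end{equation}
Define $L'$ on $\Theta'$ by Eqs.~\eqref{eq:G} and~\eqref{eq:loss}, with this $\Gamma$ and with $a$ in place of $w$. It is continuous and convex in $\theta$ and linear in $z$. We keep the notation $p_k(\mu;z)=b_k-\mu a_k$, now for $\mu\geq0$.

\begin{proposition}[Value order suffices]
\label{prop:value-only}
Each $\theta\in\Theta'$ determines a step function $\kappa_\theta:[0,1)\to\mathcal A$ such that, for all $z$ as above,
\[
 L'(\theta;z)-\min_{\Theta'}L'(\cdot;z)=\int_0^1\bigl[p^*(\tau(r);z)-p_{\kappa_\theta(r)}(\tau(r);z)\bigr]\,dr .
\]
Define $\mathcal E(f)$ from $L'$, and define $C_f(\beta)$ from these threshold policies together with all-pass. Put $\bar a=E[\max_ka_k(\mathbf X)]$, where $a_k(\mathbf X)=E[A_k\mid\mathbf X]$. Then, for all $\beta,\rho>0$,
\[
 C^*(\beta)-C_f(\beta)\leq\bar a\rho+e^{\rho+C^*(\beta)/\beta}\,\mathcal E(f)/\rho .
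\]
In particular, $L'$ is sufficient at every budget.
\end{proposition}

\begin{proof}
For a step function $\kappa$ on $[0,1)$, put $\Lambda(\kappa;z)=-\int_0^1p_{\kappa(r)}(\tau(r);z)\,dr$. Equation~\eqref{eq:cost} holds with ordinary lengths and with $a$ in place of $w$. Equation~\eqref{eq:rearrange} holds for subsets of $[0,1)$ of length $s$. Define scores from $\kappa$ as in Lemma~\ref{lem:encode}. Applying Eq.~\eqref{eq:rearrange} to $\kappa^{-1}(S)$ and to its complement gives Eq.~\eqref{eq:domain}, so $\theta\in\Theta'$. The proof of that lemma then gives $L'(\theta;z)\leq\Lambda(\kappa;z)$.

To decode $\theta\in\Theta'$, run the construction of Lemma~\ref{lem:decode} on $[0,1)$. Only the existence of each $r_v$ needs a new argument. Suppose the actions in $D'\subset D$ have been placed. The unassigned set is parametrized by $[0,l)$, where $l=1-m(D')$, and by induction
\[
 F(s)=\max_{S\subseteq D'}\{\Gamma(s+m(S))-M(S)\},\qquad F(0)=0,\qquad F(l)=1-M(D').
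\]
The next action $v$ has $m_v\leq l$. The left inequality in Eq.~\eqref{eq:domain}, for the sets $S\cup\{v\}$, gives $F(m_v)\leq M_v$. The right inequality, for the sets $(D'\setminus S)\cup\{v\}$, gives $F(l-m_v)\leq1-M(D')-M_v$. Thus $\chi(0)\leq M_v\leq\chi(l-m_v)$, and $r_v$ exists in $[0,l-m_v]$. Finish with $s_0=1-m(D)$ and $s_{H+1}=0$. This gives $\Lambda(\kappa_\theta;z)=L'(\theta;z)$. Some step function is optimal at every threshold, so the two directions together prove the identity.

For capture, let $U^*(\mu)=E[p^*(\mu;z(\mathbf X))]$. Let $U(\mu)\geq0$ be the supremum of $C-\mu V$ over the threshold policies and all-pass. The gap $g=U^*-U$ is nonnegative and $\bar a$-Lipschitz. The identity and the substitution $\mu=\tau(r)$ give $\int_0^\infty g(\mu)e^{-\mu}\,d\mu\leq\mathcal E(f)$. Restricting this integral to $[\mu,\mu+\rho]$ gives
\[
 g(\mu)\leq\bar a\rho+e^{\mu+\rho}\,\mathcal E(f)/\rho .
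\]
As in Theorem~\ref{thm:capture}, $C_f(\beta)$ is also the supremum over all feasible finite mixtures. All-pass is strictly feasible, so Lagrange duality gives $\mu\geq0$ with $C_f(\beta)=U(\mu)+\mu\beta$. Hence $\mu\leq C^*(\beta)/\beta$. Weak duality gives $C^*(\beta)\leq U^*(\mu)+\mu\beta$, and so $C^*(\beta)-C_f(\beta)\leq g(\mu)$.
\end{proof}

\section{Several Budgets}
\label{app:several}

We prove Theorem~\ref{thm:dimension} for $J\geq2$. Put $N=(J+1)K$.

\paragraph{Upper bound.}
For $\theta\in\R^{N-1}$, let $\hat q(\theta)$ be the softmax of $(\theta,0)$, and let $L(\theta;z)=-\sum_{i=1}^Nz_i\log\hat q_i(\theta)$. This loss is convex and nonnegative on $\mathcal Z$. Write $\nu=\|z(\mathbf X)\|_1$ and $\hat q=\hat q(f(\mathbf X))$. The conditional excess risk is $\nu\,\mathrm{KL}(z(\mathbf X)/\nu\,\|\,\hat q)$, and it is zero when $\nu=0$. The Pinsker and Cauchy--Schwarz inequalities give
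\[
 E\|z(\mathbf X)-\nu\hat q\|_1\leq\epsilon:=\sqrt{2E[\nu]\,\mathcal E(f)} .
\]
Given a feasible policy $\pi$, put $\tilde\pi=E[\nu\pi\mid f(\mathbf X)]/E[\nu\mid f(\mathbf X)]$, and pass where the denominator is zero. This policy depends only on the scores, and $E[\nu(\pi_k-\tilde\pi_k)\hat q_i]=0$ for all $k$ and $i$. Its capture and each coordinate of its spend are therefore within $\epsilon$ of those of $\pi$. Mixing in all-pass with weight $\epsilon/(\epsilon+\min_j\beta_j)$ restores feasibility. The capture lost tends to zero with $\mathcal E(f)$, so $N-1$ scores suffice at every budget.

\paragraph{Lower bound.}
By Lemma~\ref{lem:ties}, it is enough to find an interior $z^0$ with $\mathcal T(z^0)\subseteq\R z^0$. Number the actions $0,\dots,K$ so that $j\prec k$ implies $j<k$. With $\mathbf1$ the all-ones vector in $\R^J$, define $z_k^0=(a_k,b_k)$ and multipliers $\mu^{(j)}$, $1\leq j\leq K$, by
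\[
 a_k=(k,k^2,k,\dots,k),\qquad b_k=\mathbf1\cdot a_k-\varepsilon k^3,\qquad
 \mu^{(j)}=\mathbf1+\varepsilon\bigl(j(j+1),-(2j+1),0,\dots,0\bigr).
\]
For small $\varepsilon>0$, the $b_k$ increase strictly and every $\mu^{(j)}$ is positive. In particular, $z^0$ is interior. Direct substitution gives
\[
 p_k(\mu^{(j)};z^0)=-\varepsilon\,k(k-j)(k-j-1).
\]

Let $\xi\in\mathcal T(z^0)$, with blocks $\xi_k\in\R^{J+1}$ and $\xi_0=0$. Suppose two distinct actions $k,l$ are both optimal on a nonempty relatively open part of the hyperplane $\{\mu:p_k(\mu;z^0)=p_l(\mu;z^0)\}$. The affine function $p_k(\cdot;\xi)-p_l(\cdot;\xi)$ vanishes there, and hence on the whole hyperplane. So
\begin{equation}
 \xi_k-\xi_l\in\R\,(z_k^0-z_l^0).
 \label{eq:parallel}
\end{equation}
If $K=1$, the two actions tie on a hyperplane through $\mu^{(1)}$, and Eq.~\eqref{eq:parallel} finishes the proof.

Otherwise fix $1\leq j<K$. At $\mu^{(j)}$, exactly the actions $0$, $j$, and $j+1$ are optimal. The vectors $a_j$ and $a_{j+1}$ are linearly independent. A small change of $\mu$ can thus give $(p_j,p_{j+1})$ any value near $(0,0)$ while the gains of all actions outside this triple stay negative. The values $(0,-\delta)$, $(-\delta,0)$, and $(\delta,\delta)$, for small $\delta>0$, make each pair in the triple the exact set of optimal actions. That pair stays optimal at nearby points of its hyperplane. Equation~\eqref{eq:parallel} now gives scalars with
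\[
 \xi_j=\alpha z_j^0,\qquad \xi_{j+1}=\alpha'z_{j+1}^0,\qquad
 \xi_{j+1}-\xi_j=\alpha''(z_{j+1}^0-z_j^0).
\]
Linear independence of $z_j^0$ and $z_{j+1}^0$ forces $\alpha=\alpha'=\alpha''$. This holds for every $1\leq j<K$, so $\xi\in\R z^0$. The tie space has codimension at least $N-1$. \qed

\end{document}
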